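\documentclass[preprint,3p,12pt,authoryear]{elsarticle}
\usepackage{amssymb,amsmath,amsthm,mathtools,booktabs,tabularx}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\G}{\hat{\Gamma}_{\textnormal{FL}}}
\newcommand{\Sh}{\hat{\mathcal{S}}}
\journal{}

\begin{document}
\begin{frontmatter}
\title{A Cauchy--Schwarz Proof of Equilibrium Uniqueness in a Potential Game Model for Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the federated learning (FL) game of Liu, Wang, and Zuazua, clients choose bounded training efforts, pay quadratic costs, and receive a unit price equal to a reward factor times the mean effort. Their main theorem states that the Nash equilibrium (NE) is unique except at one critical reward factor, where the NEs may fill an explicit segment. We give a short, self-contained proof of the whole theorem. One application of the Cauchy--Schwarz inequality shows that every NE is a global maximizer of the potential, even when the potential is not concave. The equality case then yields both the critical reward factor and the segment. The argument needs no best-response formula, fixed-point equation, or partition of the clients. We also recover the threshold description of the NE and the extension to non-uniform data sizes.
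\end{abstract}
\end{frontmatter}

\section{Introduction}\label{sec_intro}
Federated learning (FL) \citep{mcmahan} trains a shared model through computations that clients perform on their own data. \citet{lwz} model the amount of local computation as a strategic choice, which the server influences through a reward factor $\lambda$. Their main theorem \citep[Thm.~3.2]{lwz} determines exactly when the stationary version of this game has a unique Nash equilibrium (NE). This paper gives a simpler proof of that theorem.

\subsection{Motivations}

\paragraph{Uniqueness under an increasing price}
The unit price in the FL game grows with the total effort, so efforts reinforce one another. Nevertheless, multiple NEs can occur at only one value $\lambda^*$ of the reward factor. The original proof tracks which clients are at their lower or upper bounds in two hypothetical equilibria. This suggests two questions:
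\begin{itemize}
\item Can uniqueness be proved without identifying the active constraints?
\item Can one argument cover all reward factors, including $\lambda^*$?
\end{itemize}

\paragraph{Rationale for using the potential}
In a smooth potential game with convex strategy sets and a concave potential, every NE maximizes the potential \citep{neyman}. The potential of the FL game is not concave for $\lambda>\lambda^*$. However, it is always concave in the \emph{squared} efforts. The only consequence of this fact that we need is an instance of the Cauchy--Schwarz inequality.

\subsection{Main Results}
The game is defined in Section~\ref{sec_game}. Our contributions are the following.
\begin{enumerate}
\item \textbf{Equilibria as global maximizers.} For every $\lambda>0$, the single line \eqref{eq_chain} in Lemma~\ref{lem_key} shows that a profile satisfying the first-order conditions maximizes the potential.

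\item \textbf{Uniqueness from the equality case.} Two distinct NEs force equality in that line. This gives every part of the theorem of Liu, Wang, and Zuazua, restated as Theorem~\ref{thm_uniq}. Table~\ref{tab_compare} compares the two proofs.

\item \textbf{Thresholds and non-uniform data sizes.} Corollary~\ref{cor_uniq} recovers their description of the four effort regimes, including the strict inequalities. Remark~\ref{rem_weights} reduces non-uniform data sizes to uniform ones by rescaling.
\end{enumerate}

\begin{table}[ht]
\centering
\caption{Ingredients of the two proofs of Theorem~\ref{thm_uniq}. Both obtain existence by maximizing the potential.}
\label{tab_compare}
\small
\begin{tabularx}{\textwidth}{l >{\raggedright\arraybackslash}X >{\raggedright\arraybackslash}X}
\toprule
Task & \citet[Sec.~5.1]{lwz} & Section~\ref{subsec_proof_thm} \\
\midrule
Describing an NE & Two three-branch formulas and a fixed-point equation & The first-order condition \\
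Comparing two NEs & Four index sets and their inclusions & Equality in Cauchy--Schwarz \\
Nonconcave payoffs & A separate case & No separate case \\
The value $\lambda=\lambda^*$ & Two further cases & The same equality case \\
\bottomrule
\end{tabularx}
\end{table}

\subsection{Related Work}
The only earlier proof of Theorem~\ref{thm_uniq} that we know is the one in \citet{lwz}. Their Remark~3.5 also explains the multiplicity at $\lambda^*$ by a flat direction of the potential. Three other lines of work are close to the theorem or to our method.

\subsubsection{Aggregative Games and Share Functions}
The share-function method \citep{cornes} writes each action as a fraction of the aggregate and proves uniqueness from the monotonicity of these fractions. It could replace the index sets in the original proof. One would still construct the piecewise share functions, account for clients with nonconcave payoffs, and examine the intervals on which the total share is constant. Our argument omits these steps.

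\subsubsection{Network Games with Bounded Actions}
\citet{belhaj}, extending a fixed-point theorem of \citet{kennan}, give sufficient conditions for uniqueness under strategic complementarities. For quadratic games, these concern a positive stand-alone marginal benefit, which is absent here. \citet{massai} characterize uniqueness and study jumps for saturated linear best responses whose interaction matrix has spectral radius at most one. In the FL game, this restriction corresponds to $\lambda\leqslant\lambda^*$. Our proof covers all $\lambda>0$ and uses no spectral theory.

\subsubsection{Hidden Convexity and Picone Inequalities}
The principle behind our proof is classical. Convexity in the square of a positive unknown goes back to Benguria, see \citet{bbl}, and a related argument gives the uniqueness theorem of \citet{brezis}. \citet{brasco} show that this convexity is equivalent to Picone's inequality, and use it to identify positive critical points with global optimizers. Our inequality \eqref{eq_cs} is the quadratic case of their discrete Picone inequality \citep[Prop.~4.2]{brasco}, summed over pairs of clients. In optimization, the same sign structure gives exact convex relaxations of nonconvex quadratic programs \citep{zhang,kim}. Our contribution is to observe that this principle proves the entire theorem for the FL game. None of the results cited above is used in the proofs.

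\subsection{Notation}
We write $[m]\coloneqq\{1,\ldots,m\}$, and all sums run over $[m]$. For $s\in\mathbb{R}_+^m$, the total effort is $|s|\coloneqq\sum_i s_i$ and the mean effort is $\bar{s}\coloneqq|s|/m$. The symbol $s_{-i}$ stands for the coordinates other than $s_i$, and $\partial_i$ for the derivative in $s_i$.

\begin{definition}[Nash equilibrium]
Given strategy sets $\mathcal{S}_i$ and payoffs $P_i$, a profile $s\in\prod_i\mathcal{S}_i$ is an NE if $s_i$ maximizes $P_i(\cdot,s_{-i})$ over $\mathcal{S}_i$ for every $i\in[m]$.
\end{definition}

\subsection{Outline of the Paper}
Section~\ref{sec_game} recalls the game and its potential. Section~\ref{sec_uniq} states the uniqueness and threshold results, and Section~\ref{sec_proof} proves them. Section~\ref{sec_conclusions} concludes.

\section{The Potential Game Framework}\label{sec_game}

\subsection{Stationary Game Formulation}

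\begin{definition}[Stationary FL game $\G$]\label{def_game}
Let $m\geqslant2$ and $\lambda>0$. Client $i\in[m]$ has a cost coefficient $\alpha_i>0$, chooses an effort $s_i\in[q_i,Q_i]\subseteq\mathbb{R}_+$, and receives
\begin{equation}\label{eq_payoff}
\hat{P}_i(s)=\frac{\lambda}{m}\,s_i\,|s|-\alpha_i s_i^2 .
\end{equation}
The set of feasible profiles is $\Sh\coloneqq\prod_i[q_i,Q_i]$. We write $q=(q_i)_i$ and $Q=(Q_i)_i$.
\end{definition}

\citet{lwz} implicitly take all $q_i$ positive, as their inequality $\lambda_1>0$ for the constant in \eqref{eq_lambda12} shows. Throughout, we assume only the following weaker condition, neither part of which can be dropped (Remark~\ref{rem_zero}).

\begin{assumption}\label{ass_pos}
We have $|q|>0$, and $Q_i>0$ for every $i\in[m]$.
\end{assumption}

\subsection{Existence of an NE}
Set
\begin{equation}\label{eq_potential}
d_i\coloneqq\frac{2m\alpha_i}{\lambda}-1,
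\qquad
\Phi(s)\coloneqq|s|^2-\sum_i d_i s_i^2 .
\end{equation}
The numbers $d_i$ may have any sign. Differentiating \eqref{eq_payoff} gives
\begin{equation}\label{eq_derivative}
\partial_i\hat{P}_i(s)=\frac{\lambda}{m}\bigl(|s|-d_is_i\bigr)=\frac{\lambda}{2m}\,\partial_i\Phi(s).
\end{equation}
The function $\frac{\lambda}{2m}\Phi$ is the potential used by \citet{lwz}. Existence follows from the standard argument of \citet{monderer}.

\begin{theorem}[Existence]\label{thm_exist}
The function $\Phi$ has a maximizer on $\Sh$, and every maximizer is an NE.
\end{theorem}
\begin{proof}
The function $\Phi$ is continuous and $\Sh$ is compact. By \eqref{eq_derivative}, $\hat{P}_i-\frac{\lambda}{2m}\Phi$ does not depend on $s_i$, so a profitable deviation would increase $\Phi$.
\end{proof}

\section{Uniqueness Results}\label{sec_uniq}
We first state the main theorem, then the threshold structure, and finally discuss the scope of the model.

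\subsection{Uniqueness of the NE in the Stationary Game}
The statement involves the following constants of \citet{lwz}.
\begin{itemize}
\item The concavity threshold is $\bar{\lambda}\coloneqq m\min_i\alpha_i$.

\item The jump point $\lambda^*$ is the solution in $(0,\bar{\lambda})$ of
\[
\sum_i\frac{\lambda}{2m\alpha_i-\lambda}=1.
\]
The left-hand side is $\sum_i1/d_i$. All $d_i$ are positive exactly when $\lambda\in(0,2\bar{\lambda})$. On this interval, the sum is continuous, increases strictly from $0$, and exceeds $1$ at $\bar{\lambda}$. Hence $\lambda^*$ is well defined, and
\begin{equation}\label{eq_star}
\lambda=\lambda^*
\quad\Longleftrightarrow\quad
d_i>0\text{ for all }i\ \text{ and }\ \sum_i\frac{1}{d_i}=1 .
\end{equation}
We write $d_i^*$ for the value of $d_i$ at $\lambda^*$.

\item The jump bounds are
\begin{equation}\label{eq_c12}
\begin{aligned}
c_1&\coloneqq\max_i\left\{\frac{2\alpha_iq_i}{\lambda^*}-\frac{q_i}{m}\right\}=\max_i\frac{d_i^*q_i}{m},\\
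c_2&\coloneqq\min_i\left\{\frac{2\alpha_iQ_i}{\lambda^*}-\frac{Q_i}{m}\right\}=\min_i\frac{d_i^*Q_i}{m}.
\end{aligned}
\end{equation}
\end{itemize}

\begin{theorem}[Uniqueness; Liu, Wang, and Zuazua]\label{thm_uniq}
Let $\lambda>0$.
\begin{enumerate}
\item For $\lambda\neq\lambda^*$, the game $\G$ has exactly one NE.
\item For $\lambda=\lambda^*$, there are two possibilities.
\begin{enumerate}
\item When $c_1\geqslant c_2$, there is exactly one NE.
\item When $c_1<c_2$, there are infinitely many NEs. They are precisely the profiles
\begin{equation}\label{eq_segment}
s_i^*=\frac{\lambda^*c}{2\alpha_i-\lambda^*/m}=\frac{mc}{d_i^*}\quad(i\in[m]),
\qquad c_1\leqslant c\leqslant c_2 .
\end{equation}
\end{enumerate}
\end{enumerate}
\end{theorem}
\begin{proof}
See Section~\ref{subsec_proof_thm}.
\end{proof}

\begin{remark}[Geometric interpretation of the proof]
For $\lambda>\lambda^*$, the quadratic form $\Phi$ is positive at $(1/d_i^*)_i$, so it is not concave. In the variables $y_i=s_i^2$, the feasible set remains a box and $\Phi$ becomes
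\[
\sum_{i,j}\sqrt{y_iy_j}-\sum_i d_iy_i ,
\]
which is concave for every $\lambda$. The first inequality in \eqref{eq_chain} says that this function lies below its tangent plane. The two touch along a ray, which accounts for the shape of \eqref{eq_segment}.
\end{remark}

\subsection{Threshold Structure of the NE}
The activation and saturation points are
\begin{equation}\label{eq_lambda12}
\lambda_1\coloneqq\min_i\frac{2m\alpha_iq_i}{|q|+q_i},
\qquad
\lambda_2\coloneqq\max_i\frac{2m\alpha_iQ_i}{|Q|+Q_i}.
\end{equation}
The next statement is Corollary~3.7 of \citet{lwz}. The proof given there concludes with non-strict inequalities in points (2) and (3). We obtain the strict ones.

\begin{corollary}[Location of the unique NE]\label{cor_uniq}
In each of the following ranges, $\G$ has a unique NE $s^*$, and
\begin{enumerate}
\item $s^*=q$ for $0<\lambda<\lambda_1$;
\item $\bar{s}^*<c_1$ for $\lambda_1<\lambda<\lambda^*$;
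\item $\bar{s}^*>c_2$ for $\lambda^*<\lambda<\lambda_2$;
\item $s^*=Q$ for $\lambda>\lambda_2$.
\end{enumerate}
\end{corollary}
\begin{proof}
See Section~\ref{subsec_proof_cor}.
\end{proof}

\subsection{Discussion of Game Models}

\begin{remark}[Non-uniform data sizes]\label{rem_weights}
With data weights $\rho_i>0$, the payoff is $P_i(s)=\lambda s_i\sum_j\rho_js_j-\alpha_is_i^2$. In the variables $u_i=m\rho_is_i$, we have
\[
m\rho_iP_i(s)=\frac{\lambda}{m}\,u_i\,|u|-\frac{\alpha_i}{m\rho_i}\,u_i^2 .
\]
Multiplying a payoff by a positive constant preserves the NEs. Thus Theorem~\ref{thm_uniq} and Corollary~\ref{cor_uniq} apply to $u$, with cost coefficients $\alpha_i/(m\rho_i)$ and bounds $m\rho_iq_i$ and $m\rho_iQ_i$. This gives the weighted versions of both results stated in \citet[Rem.~3.12]{lwz}.
\end{remark}

\begin{remark}[Role of Assumption~\ref{ass_pos}]\label{rem_zero}
Take $m=2$ and $\alpha_1=\alpha_2=1$, so that $\lambda^*=4/3$. For $\Sh=[0,5]^2$ and $\lambda=3/2$, the payoffs are $\hat{P}_i=\frac34s_1s_2-\frac14s_i^2$, and both $(0,0)$ and $(5,5)$ are NEs. For $\Sh=[1,5]\times\{0\}$ and $\lambda=2$, both payoffs vanish on $\Sh$, and every profile is an NE\@. Hence Theorem~\ref{thm_uniq} fails if either part of the assumption is removed.
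\end{remark}

\section{Technical Proofs}\label{sec_proof}
We first show that every NE maximizes $\Phi$, and then read off the theorem from the case of equality.

\subsection{Proof of Theorem~\ref{thm_uniq}}\label{subsec_proof_thm}
Let $s,x\in\mathbb{R}_+^m$ with all $s_i>0$. The Cauchy--Schwarz inequality for $(\sqrt{s_i})_i$ and $(x_i/\sqrt{s_i})_i$ reads
\begin{equation}\label{eq_cs}
|x|^2\leqslant|s|\sum_i\frac{x_i^2}{s_i},
\end{equation}
with equality only if $x$ is a multiple of $s$.

\begin{lemma}\label{lem_key}
A profile $s\in\Sh$ is an NE if and only if
\begin{equation}\label{eq_foc}
\bigl(|s|-d_is_i\bigr)(x_i-s_i)\leqslant0\qquad\text{for all }x\in\Sh\text{ and }i\in[m].
\end{equation}
In that case, all $s_i$ are positive and every $x\in\Sh$ satisfies
\begin{equation}\label{eq_chain}
\boxed{\;
\Phi(x)\leqslant\sum_i\Bigl(\frac{|s|}{s_i}-d_i\Bigr)x_i^2
\leqslant\sum_i\Bigl(\frac{|s|}{s_i}-d_i\Bigr)s_i^2=\Phi(s),
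\;}
\end{equation}
where the second inequality holds term by term.
\end{lemma}
\begin{proof}
By \eqref{eq_derivative}, condition \eqref{eq_foc} is the first-order necessary condition for an NE\@. Conversely, assume \eqref{eq_foc}. If $s_i=0$, then $x=Q$ gives $|s|Q_i\leqslant0$, contrary to Assumption~\ref{ass_pos}. So all $s_i$ are positive. The first inequality in \eqref{eq_chain} is \eqref{eq_cs}. The second is \eqref{eq_foc} multiplied by $(x_i+s_i)/s_i>0$. Thus $s$ maximizes $\Phi$, and it is an NE by Theorem~\ref{thm_exist}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_uniq}]
An NE exists by Theorem~\ref{thm_exist}. Let $L$ be the set of profiles \eqref{eq_segment}, which is empty if $c_1>c_2$. By \eqref{eq_c12}, $L$ consists exactly of the feasible multiples of $(1/d_i^*)_i$.

\medskip
\noindent\textbf{Step 1} (The equality case).
Let $s\neq x$ be two NEs. Both maximize $\Phi$ by Lemma~\ref{lem_key}, so both inequalities in \eqref{eq_chain} are equalities. The first equality makes $x$ a multiple of $s$. Since these profiles are positive and distinct, $x_i^2\neq s_i^2$ for every $i$. The second equality holds term by term, and therefore gives
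\begin{equation}\label{eq_equality}
d_i=\frac{|s|}{s_i}\qquad\text{for all }i\in[m].
\end{equation}
Thus all $d_i$ are positive and $\sum_i1/d_i=1$. By \eqref{eq_star}, $\lambda=\lambda^*$, and then $s=(|s|/d_i^*)_i\in L$. By symmetry, $x\in L$ as well, so $c_1<c_2$. This proves (1) and (2a).

\medskip
\noindent\textbf{Step 2} (The segment).
Let $\lambda=\lambda^*$ and $c_1<c_2$. Each of the infinitely many profiles $s=(mc/d_i^*)_i\in L$ has $|s|=mc=d_i^*s_i$ for all $i$. It therefore satisfies \eqref{eq_foc} and is an NE\@. Since there is more than one NE, Step~1 places every NE in $L$. This proves (2b).
\end{proof}

\subsection{Proof of Corollary~\ref{cor_uniq}}\label{subsec_proof_cor}

\begin{proof}[Proof of Corollary~\ref{cor_uniq}]
We use the first-order condition \eqref{eq_foc} in each range.

\medskip
\noindent\textbf{Step 1} (Points (1) and (4)).
The inequality $\lambda<\lambda_1$ says that $|q|<d_iq_i$ for all $i$. Then $q$ satisfies \eqref{eq_foc}, so it is an NE\@. It is the only one, since a second NE would force \eqref{eq_equality} at $s=q$. Likewise, $\lambda>\lambda_2$ says that $|Q|>d_iQ_i$ for all $i$, and then $Q$ is the only NE.

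\medskip
\noindent\textbf{Step 2} (Points (2) and (3)).
Let $s$ be the NE, which is unique by Theorem~\ref{thm_uniq} and positive by Lemma~\ref{lem_key}. From \eqref{eq_star}, we have
\begin{equation}\label{eq_balance}
\sum_i\frac{|s|-d_i^*s_i}{d_i^*}=0 .
\end{equation}

Let $\lambda_1<\lambda<\lambda^*$ and suppose that $|s|\geqslant mc_1$. If $s_i>q_i$, then \eqref{eq_foc} gives $|s|\geqslant d_is_i>d_i^*s_i$. If $s_i=q_i$, then \eqref{eq_c12} gives $|s|\geqslant d_i^*s_i$. By \eqref{eq_balance}, it follows that $s=q$ and $|q|=d_i^*q_i$ for all $i$. Substituting into \eqref{eq_lambda12} gives $\lambda_1=\lambda^*$, a contradiction.

Let $\lambda^*<\lambda<\lambda_2$ and suppose that $|s|\leqslant mc_2$. Now $s_i<Q_i$ gives $|s|\leqslant d_is_i<d_i^*s_i$, while $s_i=Q_i$ gives $|s|\leqslant d_i^*s_i$. By \eqref{eq_balance}, $s=Q$ and $|Q|=d_i^*Q_i$ for all $i$. Hence $\lambda_2=\lambda^*$, again a contradiction.
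\end{proof}

\section{Conclusions and Future Work}\label{sec_conclusions}
The uniqueness theorem for the stationary FL game follows from the first-order conditions and one application of the Cauchy--Schwarz inequality. The inequality identifies the NEs with the maximizers of the potential, and its equality case produces the jump point and the segment of equilibria.

\medskip
Two directions seem worth pursuing.
\begin{enumerate}
\item The potential stays concave in the squared efforts whenever each cost is a convex function of the squared effort. This may help to describe the transition for non-quadratic costs, a question raised by \citet{lwz}.

\item In their time-dependent game, a budget couples the efforts of different rounds, and the feasible set need not be convex in the squared efforts. It would be useful to know for which budgets every NE still maximizes the potential.
\end{enumerate}

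\end{document}
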